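# IDLE FOLLOWER VARIABLES AND THE NONDEGENERATE ENDPOINTS OF A HOMOTOPY METHOD FOR MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which points can be returned by the combined homotopy method of Zhang, Zhang and Liu. We assume smooth data, a strongly monotone follower, and the method's regularity, boundedness and normal cone conditions. The model may be extended by idle follower variables, which have affine data and vanish at every feasible point. We prove that a nondegenerate C-stationary point is the endpoint of a regular path, for its weight vector and some such extension, if and only if its C-index is even. Moreover, any Borel assignment of such even-index points to weight vectors is realized by a single extension, outside a set of weights of arbitrarily small measure, from almost every initial point whose multipliers obey a prescribed bound. Examples show that the reachable part of a concave Pareto front depends on the parity of the number of objectives, and that the path can converge to the strict global maximizer of every objective.

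*2020 Mathematics Subject Classification.* Primary: 90C29, 90C33; Secondary: 65H20.

*Key words and phrases.* Homotopy method, multiobjective optimization, equilibrium constraints, C-index, Pareto front.

## 1. Introduction

Let $f:\mathbb R^{n+m}\to\mathbb R^p$, $g:\mathbb R^{n+m}\to\mathbb R^s$, $G:\mathbb R^{n+m}\to\mathbb R^l$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ be $C^\infty$ maps. We consider the multiobjective optimization problem with equilibrium constraints

$$\min\ f(x,y)\qquad\text{s.t.}\quad g(x,y)\le 0,\quad y\in S(x).\tag{1}$$

Here $S(x)$ is the set of $y\in C(x)=\{y:G(x,y)\le0\}$ such that $F(x,y)^T(y'-y)\ge0$ for all $y'\in C(x)$. The leader chooses $x$ and the follower replies with $y$. Optimality conditions for such problems are given in [16].

Probability-one homotopies [3] have been applied to several classes of multiobjective problems. In 2008, Song and Yao [15] treated problems with equality and inequality constraints. In 2017, Zhang, Zhang and Liu [17] treated (1), using the homotopy parameter also to smooth the follower's complementarity conditions. In 2026, Ogunleye et al. [10] studied a homotopy of the same form for ordinary constraints. They observed numerically that the branch reached depends on the initialization and that the Pareto front need not be covered.

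For a single objective, the stationarity of limits of smoothed and relaxed problems was studied in [5, 14]. Jongen, Rückmann and Shikhman [8] and Ralph and Stein [12] developed the C-index, which is the Morse index appropriate to complementarity constraints. In 2025, Lämmel and Shikhman [9] proved that the smoothing used here preserves this index near a nondegenerate point. These results describe a limit once it is given. They do not say which stationary points can be joined to the initial point.

In this paper, we ask which points the method of [17] can return. The answer may depend on how the problem is written. A modeller can always list options that the follower never uses, such as a route that is too expensive at every admissible toll. We call the corresponding variables *idle*. They change neither the feasible points nor their objective values, but smoothing makes them slightly positive. Under Assumptions (A1)–(A5) below, we obtain the following results for nondegenerate C-stationary points.

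- A regular path can end only at a point of even C-index (Theorem 4.1).
- Parity is the only restriction, even for many weights at once. Assign an even-index point to each weight vector in any Borel manner. Then one finite set of idle variables with affine data makes the method return the assigned points. This holds outside a set of weights of arbitrarily small measure, from almost every initial point with multipliers below a prescribed bound (Theorem 4.3).
- At a regular point of the Pareto front, the index is even exactly when the front has an even number of concave principal directions (Corollary 4.4).

The first statement combines the classical orientation argument [1] with a variant of the local analysis in [9]. The third uses the relation between curvature and index studied by Hillermeier [7]. The second is the main result, and to our knowledge it is new even for one objective.

Three earlier ideas are close to it. Deza et al. [4] bent the central path of a linear program by redundant constraints, but there the endpoint stays fixed. Von Schemde and von Stengel [13] and Govindan, Laraki and Pahl [6] proved that a regular Nash equilibrium has index $+1$ exactly when it can be made unique by adding inferior replies. That result suggested the form of ours, although our extensions remove no stationary point. Finally, Parusiński [11] showed that the degree is the only invariant of gradient homotopies; see [2] for local fields on manifolds. For one weight, Theorem 4.2 is essentially a case of these results. The additional difficulty with many weights is that every available deformation is linear in the weight, while the assignment is arbitrary.

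The paper has the following structure. Section 2 reduces the homotopy to a gradient equation. Section 3 introduces the index, idle extensions and the deformations we need. Section 4 proves the main results, Section 5 gives two examples, and Section 6 concludes.

## 2. Preparation

**Assumption 1.** For every $x\in\mathbb R^n$:

(A1) each $G_j(x,\cdot)$ is convex, and $G(x,y)<0$ for some $y$;

(A2) $F(x,\cdot)$ is strongly monotone.

Write $\theta=(x,y,u)$, $U=\operatorname{diag}(u)$, $e=(1,\dots,1)^T$ and

$$L(\theta)=F(x,y)+\nabla_yG(x,y)u,\qquad h(\theta,t)=\begin{pmatrix}L(\theta)\\ UG(x,y)+te\end{pmatrix}.\tag{2}$$

For $t>0$, the system $h=0$, $u\ge0$ says that $u_j=-t/G_j$ and that $y$ is a zero of $F-t\nabla_y\sum_j\log(-G_j)$. This operator is maximal and strongly monotone. So there is exactly one solution $\theta_t(x)$ for each $x$, and it is smooth in $(x,t)$ by the implicit function theorem. Put

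$$f^t_\lambda=\lambda^Tf\circ\theta_t,\qquad g^t=g\circ\theta_t,\qquad X_t=\{g^t\le0\},\qquad X_t^0=\{g^t<0\},$$

$$\Omega(t)=\{\theta:h(\theta,t)=0,\ u\ge0,\ G\le0,\ g\le0\},\qquad d_{x^0}(x)=\tfrac12|\theta_1(x)-\theta_1(x^0)|^2.$$

Weights range over $\Lambda^{++}=\{\lambda>0:\sum_i\lambda_i=1\}$.

**Definition 2.1.** Let $t>0$ and $\delta\ge0$. A point $x\in X_t$ is a *$\delta$-K-K-T point* of a $C^1$ function $V$ on $X_t$ if there are $\alpha\ge0$ and $\eta$ with

$$\nabla V(x)+\nabla g^t(x)\alpha=D\theta_t(x)^T\eta,\qquad|\eta|\le\delta,\qquad-\alpha_ig_i^t(x)\le\delta\quad(1\le i\le s).\tag{3}$$

For $\delta=0$ these are the usual K-K-T points. The first block of $D\theta_t$ is the identity, so the right side of (3) may be any vector of norm at most $\delta$.

**Assumption 2.**

(A3) For $t\in(0,1]$ and $x\in X_t$, the gradients of the active $g_i^t$ are linearly independent.

(A4) $\bigcup_{0\le t\le1}\Omega(t)$ is bounded, and $X_t^0$ is nonempty and connected for $t\in(0,1]$.

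(A5) For every $x^0\in X_1$, the only K-K-T point of $d_{x^0}$ on $X_1$ is $x^0$.

**Remark 1.** The columns of $\nabla_\theta h$ form a basis of $\ker D\theta_t^T$. Hence (A3) is the rank condition of [17], and (A5) is its normal cone condition at $t=1$. Our (A2) is stronger than the corresponding condition there. We assume (A1)–(A5) throughout.

**Lemma 2.2.** *Let $x_k$ be a $\delta_k$-K-K-T point of $V_k$ on $X_{t_k}$, with $(x_k,t_k)\to(x,t)$ and $t>0$. If $\delta_k$ and $\nabla V_k(x_k)$ are bounded, then so are the multipliers. If moreover $\delta_k\to0$ and $\nabla V_k(x_k)\to\nabla V(x)$, then $x$ is a K-K-T point of $V$ on $X_t$.*

*Proof.* If the multipliers were unbounded, dividing (3) by their norm would give, in the limit, a dependence among the active gradients. This contradicts (A3). The second claim follows by passing to the limit in (3). $\square$

An *initial point* consists of $x^0\in X_1^0$, $\lambda^0\in\Lambda^{++}$ and $\alpha^0>0$. With $\theta^0=\theta_1(x^0)$, the homotopy equations of [17, (11a)–(11d)] are

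$$\begin{aligned}
(1-t)(\nabla f(\theta)\lambda+\nabla g(\theta)\alpha)+\nabla_\theta h(\theta,t)\beta+t(\theta-\theta^0)&=0,\\
h(\theta,t)&=0,\\
\alpha_ig_i(\theta)-t\alpha_i^0g_i(\theta^0)&=0\quad(1\le i\le s),\\
(1-t)\Big(1-\sum_i\lambda_i\Big)e-t\big(\lambda^\nu-(\lambda^0)^\nu\big)&=0,
\end{aligned}\tag{4}$$

where $t\in(0,1]$ and $u,\alpha,\lambda\ge0$. Powers are taken componentwise, and the value of $\nu>0$ plays no role here.

The last equation forces $\lambda=\lambda^0$. Indeed, for $t<1$ every $\lambda_i-\lambda_i^0$ has the sign of $1-\sum_i\lambda_i$, while these differences sum to $\sum_i\lambda_i-1$. We therefore write $\lambda$ for $\lambda^0$.

Put $\omega_i=-\alpha_i^0g_i(\theta^0)>0$. Eliminating $\alpha,\beta,y,u$ turns (4) into $\nabla_xP(x,t)=0$, $x\in X_t^0$, where

$$P(x,t)=(1-t)\Big[f_\lambda^t(x)-t\sum_i\omega_i\log(-g_i^t(x))\Big]+\frac t2|\theta_t(x)-\theta^0|^2.\tag{5}$$

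Let $\Sigma$ be the set of solutions $(x,t)$, and let $\Gamma$ be its component containing $(x^0,1)$. The initial point and its path $\Gamma$ are called *regular* if $0$ is a regular value of $\nabla_xP$.

**Lemma 2.3.** *A regular path $\Gamma$ is a smooth half-open arc starting at $(x^0,1)$, along which $t\to0$.*

*Proof.* Let $(x_k,t_k)\in\Sigma$ tend to $(x,t)$ with $t>0$. Apply Lemma 2.2 to (5) without its logarithmic terms, with multipliers $t_k(1-t_k)\omega_i/(-g_i^{t_k}(x_k))$. If $t<1$, their boundedness gives $x\in X_t^0$. If $t=1$, then $x=x^0$ by (A5). Thus $\Sigma\cap\{t\ge\tau\}$ is compact for every $\tau>0$.

At $(x^0,1)$ the Hessian $\nabla_x^2P=D\theta_1^TD\theta_1$ is positive definite. So $\Sigma$ is a one-dimensional manifold with exactly one boundary point. Hence $\Gamma$ is a half-open arc, closed in $\Sigma$, and it eventually leaves each of these compact sets. $\square$

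By limits of $\Gamma$ we mean limits of $\theta_t(x)$ along $\Gamma$ as $t\to0$. They lie in $\Omega(0)$.

## 3. Some definitions and properties

**Stationary points.** For $\bar\theta\in\Omega(0)$, let $I=\{i:g_i(\bar\theta)=0\}$ and $J=\{j:\bar u_j=G_j(\bar\theta)=0\}$. The condition *MPEC-LICQ* holds at $\bar\theta$ if the functions

$$L_1,\dots,L_m;\qquad-u_jG_j\ (j\notin J);\qquad a_j=u_j,\ b_j=-G_j\ (j\in J);\qquad r_i=-g_i\ (i\in I)\tag{6}$$

have linearly independent gradients there. In that case, complete them to a chart by smooth functions $\zeta$ vanishing at $\bar\theta$. On setting $L=0$ and $-u_jG_j=t$ for $j\notin J$, the function $\lambda^Tf$ becomes a smooth function $\phi(a,b,r,\zeta,t)$. Near $\bar\theta$, the set $\Omega(t)$ is given by $a,b,r\ge0$ and $a_jb_j=t$.

**Definition 3.1** (see [8, 12]). Such a point $\bar\theta$ is *C-stationary* for $\lambda$ if, at the origin of the chart,
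$$\phi_\zeta=0,\qquad\phi_{r_i}\ge0,\qquad\phi_{a_j}\phi_{b_j}\ge0.$$
It is *nondegenerate* if these inequalities are strict and $\phi_{\zeta\zeta}$ is nonsingular. Its *C-index* $\operatorname{ind}(\bar\theta,\lambda)$ is then the number of negative eigenvalues of $\phi_{\zeta\zeta}$ plus the number of $j\in J$ with $\phi_{a_j},\phi_{b_j}<0$.

Suppose that MPEC-LICQ holds at $\bar\theta$, that $x$ is a $\delta$-K-K-T point of $f_\lambda^t$ on $X_t$, and that $\theta_t(x)$ is near $\bar\theta$. Then $\alpha_i=O(\delta)$ for $i\notin I$. Testing (3) against the bounded tangent vectors $\partial_\zeta$, $\partial_{r_i}$ and $(a_j\partial_{a_j}-b_j\partial_{b_j})/(a_j+b_j)$ gives

$$\phi_\zeta=O(\delta),\qquad\phi_{r_i}=\alpha_i+O(\delta),\qquad\frac{a_j\phi_{a_j}-b_j\phi_{b_j}}{a_j+b_j}=O(\delta).\tag{7}$$

The next lemma is a version of [9, Theorems 7 and 8] that includes barrier terms and errors.

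**Lemma 3.2.** *Let $\bar\theta$ be a nondegenerate C-stationary point for $\bar\lambda$. There are an open neighbourhood $\mathcal O$ of $\bar\theta$, constants $C,\delta_0>0$, and a continuous map $\theta^*(\lambda)$ with $\theta^*(\bar\lambda)=\bar\theta$, such that the following hold uniformly for $\lambda$ near $\bar\lambda$.*

*(i) If $t,\delta\le\delta_0$ and $x$ is a $\delta$-K-K-T point of $f_\lambda^t$ on $X_t$ with $\theta_t(x)\in\mathcal O$, then $|\theta_t(x)-\theta^*(\lambda)|\le C(\delta+\sqrt t)$.*

*(ii) Let $\omega>0$, and let $\chi(\theta,t)$ be smooth for $t<1$. For all small $t>0$, the function*
$$f_\lambda^t+t\chi(\theta_t,t)-t\sum_i\omega_i\log(-g_i^t)$$
*has exactly one critical point $x\in X_t^0$ with $\theta_t(x)\in\mathcal O$. This point is nondegenerate and has Morse index $\operatorname{ind}(\bar\theta,\bar\lambda)$.*

*Proof.* (i) Choose $\mathcal O$ so small that $\phi_{r_i},\phi_{a_j},\phi_{b_j}$ stay away from zero on it. We may also assume that $\zeta\mapsto\phi_\zeta(0,0,0,\zeta,0)$ is bi-Lipschitz, with a zero $\zeta(\lambda)$. Let $\theta^*(\lambda)$ have coordinates $(0,0,0,\zeta(\lambda),0)$.

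For small $\delta$, (7) bounds $\alpha_i$ below for $i\in I$, so $r_i=O(\delta)$. It also bounds $a_j/b_j$ above and below, so $a_j,b_j=O(\sqrt t)$. Hence $\phi_\zeta(0,0,0,\zeta,0)=O(\delta+\sqrt t)$, and (i) follows.

(ii) Absorb the logarithms with $i\notin I$ into $\chi$, and put $\psi=\phi+t\chi$. Use coordinates $(\xi,\varrho,\zeta)$, where
$$a_j=\sqrt t\,\exp(\xi_j),\qquad b_j=\sqrt t\,\exp(-\xi_j),\qquad r_i=t\varrho_i.$$
The critical point equations become
$$\exp(\xi_j)\psi_{a_j}=\exp(-\xi_j)\psi_{b_j},\qquad\varrho_i\psi_{r_i}=\omega_i,\qquad\psi_\zeta=0.$$
They are smooth in $\sqrt t$. At $t=0$ they have one solution with $\zeta=\zeta(\lambda)$, and their Jacobian there is block triangular and nonsingular. By (i) and the first two equations, every critical point in $\mathcal O$ tends to this solution as $t\to0$. The implicit function theorem gives existence and uniqueness.

Multiply the rows and columns of the Hessian belonging to $\xi,\varrho,\zeta$ by $t^{-1/4},t^{-1/2},1$, respectively. The resulting matrix tends to the block diagonal matrix with blocks
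$$\exp(\xi_j)\phi_{a_j}+\exp(-\xi_j)\phi_{b_j},\qquad\omega_i/\varrho_i^2,\qquad\phi_{\zeta\zeta}.$$
This proves nondegeneracy and gives the index. $\square$

**Idle variables.** Fix a closed ball $\mathcal X\subset\mathbb R^n$ whose interior contains the $x$-projections of all $\Omega(t)$, $0\le t\le1$.

**Definition 3.3.** Let $\ell_1,\dots,\ell_N$ be affine functions that are positive on $\mathcal X$. Let $c_1,\dots,c_N\in\mathbb R^p$ and $\kappa>0$. The associated *idle extension* of (1) has additional follower variables $z_j$, the same $g$, and the data

$$F_{m+j}=\kappa^{-2}(z_j+\kappa\ell_j(x)),\qquad G_{l+j}=-\kappa^{-2}z_j,\qquad f^+=f+\kappa^{-1}\sum_jc_jz_j.\tag{8}$$

Every feasible point of the extension has $z=0$. The two problems therefore have the same feasible pairs $(x,y)$, with the same objective values.

Put $\sigma(\ell,t)=\frac12(\sqrt{\ell^2+4t}-\ell)$ and $\sigma_j=\sigma(\ell_j(x),t)$. Solving the smoothed follower equations gives $z_j=\kappa\sigma_j$, with multiplier $v_j=\kappa(\sigma_j+\ell_j)$. The old components $\theta_t(x)$ and the sets $X_t$ are unchanged. With $\Xi=(\sigma_j,\sigma_j+\ell_j)_{j\le N}$, the potential (5) becomes

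$$P^+=P+(1-t)\lambda^T\Psi(x,t)+\frac{t\kappa^2}2|\Xi(x,t)-\Xi(x^0,1)|^2,\qquad\Psi=\sum_jc_j\sigma_j.\tag{9}$$

Both $\Psi$ and $\Xi$ are smooth on $\mathcal X\times[0,1]$ and independent of $\kappa$, and $\Psi(\cdot,0)=0$. We identify $\bar\theta\in\Omega(0)$ with its lift $z=0$, $v=\kappa\ell$.

**Lemma 3.4.** *An idle extension satisfies (A1)–(A4) and preserves nondegenerate C-stationary points and their indices. For given $\ell_j$, it satisfies (A5) for all small $\kappa$, whatever the $c_j$ are.*

*Proof.* Assumptions (A1)–(A4) follow from the formulas above. For each $j$, the two new functions in (6) are multiples of $z_j+\kappa\ell_j-v_j$ and $v_jz_j$. Their Jacobian in $(z_j,v_j)$ is nonsingular at $z_j=0$, $v_j>0$. So the chart extends, and $\phi$ is unchanged at $t=0$.

Suppose that (A5) fails for $\kappa_k\to0$. Then there are $x_k\ne x_k^0$ in $X_1$ such that $x_k$ is a K-K-T point of
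$$d_k=d_{x_k^0}+\tfrac12\kappa_k^2|\Xi(\cdot,1)-\Xi(x_k^0,1)|^2.$$
By Lemma 2.2 and (A5), along a subsequence $x_k$ and $x_k^0$ have the same limit. By (A3), the multipliers then tend to zero.

Let $\Delta=x_k-x_k^0$. We have $\nabla d_k(x_k)^T\Delta\ge(1-o(1))|\Delta|^2$. If $i$ is active at $x_k$, then $g_i^1(x_k^0)\le0$ and Taylor's formula give $\nabla g_i^1(x_k)^T\Delta\ge-O(|\Delta|^2)$. Multiplying the K-K-T equation by $\Delta$ yields $0\ge(1-o(1))|\Delta|^2$, a contradiction. $\square$

From now on, idle extensions are required to satisfy (A5).

**Lemma 3.5.** *Let $\Phi(x,t)$ and $\nabla_x\Phi$ be continuous on $\mathbb R^n\times[0,1]$, and let $\Phi$ vanish for small $t$. Then $\Phi$ is a limit of finite linear combinations of functions $\sigma(\ell(x),t)$, with $\ell$ affine and positive on $\mathcal X$, in the norm $\sup_{\mathcal X\times[0,1]}(|\Phi|+|\nabla_x\Phi|)$.*

*Proof.* Take a continuous linear functional that annihilates all $\sigma(\ell,t)$. For small $\gamma>0$, the series
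$$\sigma(\ell/\gamma,t)=\frac12\sum_{k\ge1}\binom{1/2}k4^k\gamma^{2k-1}\,t^k\ell^{1-2k}$$
converges in norm. So the functional annihilates every $t^k\ell^{1-2k}$ with $k\ge1$.

Now put $\ell=1-w^Tx$ and expand in the small vector $w$. Since $1-2k<0$, every monomial in $x$ occurs with a nonzero coefficient. The functional therefore annihilates all polynomials divisible by $t$. Approximating $\Phi/t$ by Bernstein polynomials shows that it annihilates $\Phi$. The Hahn–Banach theorem completes the proof. $\square$

**Marked families.** Fix a finite Borel measure $\mu$ on $\Lambda^{++}$. A *family* is a tuple $V\in C^1(\mathbb R^n)^p$, and we write $V_\lambda=\sum_i\lambda_iV_i$. Since $\sum_i\lambda_i=1$, every expression that is affine in $\lambda$ defines a family.

A *marked family* $(V,q)$ over a Borel set $B\subset\Lambda^{++}$ consists of a family and a Borel map $q:B\to\mathbb R^n$. We require that $V$ be smooth near each mark $q(\lambda)$ and that $q(\lambda)$ be a nondegenerate critical point of $V_\lambda$. The following notion is a parametrized form of the otopies used in [2].

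**Definition 3.6.** Let $W\subset\mathbb R^n$ be open and $\Lambda\subset B$ compact. A *link in $W$ over $\Lambda$* from $(V^0,q^0)$ to $(V^1,q^1)$ consists of a path of families $V^\tau$, continuous in $C^1_{\rm loc}$, and a compact set $Z\subset\Lambda\times W\times[0,1]$ such that:

- $Z$ is a relatively open subset of $\{(\lambda,x,\tau)\in\Lambda\times\mathbb R^n\times[0,1]:\nabla V_\lambda^\tau(x)=0\}$;
- the slices of $Z$ at $\tau=0$ and $\tau=1$ are the graphs of $q^0$ and $q^1$ over $\Lambda$.

We write $(V^0,q^0)\sim_W(V^1,q^1)$ if such links exist with $\mu(B\setminus\Lambda)$ arbitrarily small.

Links can be reversed, concatenated and restricted to compact subsets of $\Lambda$. Thus $\sim_W$ is symmetric and transitive, and it passes to Borel subsets of $B$. To prove it, we may discard sets of arbitrarily small measure. In particular, by Lusin's theorem, we may take $B$ compact and the marks continuous. We use two further rules.

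(L1) Suppose that nondegenerate critical points $q^\tau(\lambda)\in W$ depend continuously on $(\lambda,\tau)$, and that $V^\tau$ is continuous in $C^2$ near them. Then their graph is a link, by the implicit function theorem. In particular, only the germ of a family along its marks matters.

(L2) Let $B_1,\dots,B_k$ be a Borel partition of $B$, and let $W_1,\dots,W_k\subset W$ be disjoint open sets. If $(V^0,q^0)\sim_{W_j}(V^1,q^1)$ over each $B_j$, then $(V^0,q^0)\sim_W(V^1,q^1)$ over $B$.

To prove (L2), take links $(V^{j,\tau},Z_j)$. Choose smooth cutoffs $\chi_j$ supported in $W_j$ and equal to $1$ near the $x$-projection of $Z_j$. Then use $Z=\bigcup_jZ_j$ and
$$V^\tau=\sum_j\chi_jV^{j,\tau}+\Big(1-\sum_j\chi_j\Big)\big((1-\tau)V^0+\tau V^1\big).$$

The *well* at $w$ is the family $\frac12|x-w|^2$ with constant mark $w$. A marked family is *trivial in $W$* if it is related by $\sim_W$ to a well. If $W$ is connected, any two wells in $W$ are linked, by (L1).

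For distinct points $w_j$ and disjoint Borel sets $B_j$, let $[w_1,B_1;\dots;w_k,B_k]$ denote a family that equals $\frac12|x-w_j|^2$ near each $w_j$ and has mark $w_j$ over $B_j$.

**Lemma 3.7.** *Let $W$ be open and connected. If all $w_j\in W$, then $[w_1,B_1;\dots;w_k,B_k]$ is trivial in $W$. Consequently, with $B_j$ and $W_j$ as in (L2), a marked family that is trivial in $W_j$ over each $B_j$ is trivial in $W$.*

*Proof.* Let $\mathcal A$ be the class of Borel sets $B\subset\Lambda^{++}$ such that, for all $w\ne w'$, the family $[w,B;w',B^c]$ is trivial in every convex open set containing $w$ and $w'$. This class is closed under complements and under limits in $\mu$-measure.

First, let $B=\{\lambda_i>c\}$, where $0<c<1$ and $\mu\{\lambda_i=c\}=0$. With $\bar w=(w+w')/2$, the path
$$\tfrac12|x-\bar w|^2-\tau(\lambda_i-c)(w-\bar w)^Tx$$
moves the mark from $\bar w$ to $\bar w+(\lambda_i-c)(w-\bar w)$. Apart from a null set, the marks over $B$ and $B^c$ now lie on opposite sides of the hyperplane bisecting the segment $ww'$. On each side, linear interpolation to the well at $w$ or $w'$ moves the marks along segments. By (L1) and (L2), $B\in\mathcal A$.

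Next, let $B,B'\in\mathcal A$. Choose $w''$ in the convex set so that $w'$ lies strictly between $w$ and $w''$. Then
$$[w,B\cap B';\,w',(B\cap B')^c]\ \sim\ [w,B\cap B';\,w',B\setminus B';\,w'',B^c]\ \sim\ [w,B;\,w'',B^c].$$
The first relation uses $B\in\mathcal A$, restricted to $(B\cap B')^c$, in a thin convex neighbourhood of the segment $w'w''$. The second uses $B'\in\mathcal A$, restricted to $B$, in a thin convex neighbourhood of $ww'$. In both cases (L2) leaves the remaining well in place. The last family is trivial, so $B\cap B'\in\mathcal A$.

Thus $\mathcal A$ is a $\sigma$-algebra containing a generating collection of half-spaces. It therefore contains all Borel sets.

For $k\ge2$ wells in $W$, take a path in $W$ from $w_1$ to $w_2$ and stop at the first other well it meets. By (L1) and (L2), move $w_1$ along this path until the two wells lie in a small ball in $W$ whose closure contains no other well. Merge them there, and use induction on $k$. The last assertion follows from (L2). $\square$

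The next lemma follows from [11]. We give an explicit deformation.

**Lemma 3.8.** *Let $Q$ be a constant nonsingular symmetric matrix with an even number of negative eigenvalues. Then $\frac12(x-w)^TQ(x-w)$, marked at $w$, is trivial in every open neighbourhood of $w$.*

*Proof.* In the plane, put
$$\psi_\gamma=x_1x_2(2-|x|^2)+\tfrac\gamma2x_2(3-|x|^2)+\tfrac12x_1(|x|^2-1).$$
On the unit circle, its radial derivative is $x_1$ and its angular derivative is $2x_1^2+\gamma x_1-1$. These never vanish together. For $\gamma=2$ the angular derivative vanishes only where $x_1>0$, and for $\gamma=-2$ only where $x_1<0$. Hence the piecewise linear path
$$\tfrac12|x|^2\ \to\ \psi_2\ \to\ \psi_{-2}\ \to\ -\tfrac12|x|^2$$
has no critical point on the circle.

Nonsingular symmetric matrices of a given index form a connected set. By (L1) we may therefore take $Q=\operatorname{diag}(-I_{2k},I_{n-2k})$. Use the planar path in each of the $k$ negative coordinate planes. No critical point lies on the boundary of the corresponding product of discs and intervals, so the critical points inside it form a link. Translation and rescaling put this link in the given neighbourhood. $\square$

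## 4. Main results

**Theorem 4.1.** *Suppose that (A1)–(A5) hold, and let $\Gamma$ be a regular path with weight $\lambda$. Every limit point $\bar\theta$ of $\Gamma$ at which MPEC-LICQ holds is C-stationary for $\lambda$. If it is nondegenerate, then $\Gamma$ converges to $\bar\theta$ and $\operatorname{ind}(\bar\theta,\lambda)$ is even.*

*Proof.* By (5), the points of $\Gamma$ with small $t$ are $O(t)$-K-K-T points of $f_\lambda^t$. Passing to the limit in (7) proves C-stationarity.

Let $\bar\theta$ be nondegenerate. By Lemmas 2.3 and 3.2(i), a tail of $\Gamma$ avoids the boundary of a small ball about $\bar\theta$. It therefore stays in the ball and converges to $\bar\theta$. By Lemma 3.2(ii), applied to $P/(1-t)$, the Hessian $\nabla_x^2P$ is nonsingular on a tail and has Morse index $\operatorname{ind}(\bar\theta,\lambda)$.

Parametrize $\Gamma$ by arc length from $(x^0,1)$. The determinant
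$$\mathcal D=\det\begin{pmatrix}\nabla_x^2P&\partial_t\nabla_xP\\ \dot x^T&\dot t\end{pmatrix}$$
never vanishes, and Cramer's rule gives $\mathcal D\,\dot t=\det\nabla_x^2P$. At the start, $\dot t<0$ and $\det\nabla_x^2P>0$, so $\mathcal D<0$ throughout. On the tail, $\dot t\ne0$ and $t\to0$, so $\dot t<0$. Hence $\det\nabla_x^2P>0$ there, and the index is even. $\square$

**Theorem 4.2.** *Let $W\subset\mathbb R^n$ be open and connected. Every marked family whose marks lie in $W$ and have even Morse index is trivial in $W$.*

*Proof.* We may assume that $B$ is compact and $q$ is continuous.

*Step 1. Quadratic families.* Consider $\frac12(x-w)^TQ(\lambda)(x-w)$, marked at $w$, where $Q$ is linear in $\lambda$ and is nonsingular of even index on $B$. By compactness there is $\eta>0$ with the following property. If $\lambda,\lambda'\in B$ and every column of $Q(\lambda)^{-1}-Q(\lambda')^{-1}$ has norm at most $\eta$, then all matrices on the segment from $Q(\lambda)$ to $Q(\lambda')$ are nonsingular.

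We prove the following statement by downward induction on $k$.

$(T_k)$ *If each of the first $k$ columns of $Q^{-1}$ varies by at most $\eta$ on a Borel set $B'\subset B$, then for every $w$ the quadratic family over $B'$ is trivial in every open cube containing $w$.*

For $k=n$, interpolate linearly to a constant matrix and use (L1) and Lemma 3.8.

Assume $(T_k)$, and let $B'$ satisfy the hypothesis of $(T_{k-1})$. Adding $-\tau\gamma x_k$ to the family moves the mark to $w+\tau\gamma Q(\lambda)^{-1}e_k$, where $e_k$ is the $k$th unit vector. For small $\gamma>0$, these marks stay in a compact subset of the given cube.

Take a grid of open cubes $W_j$ of diameter at most $\gamma\eta$, so fine that those containing marks lie in the given cube. Translate it so that the weights whose final marks lie on its walls form a null set. Let $B_j$ be the set of weights in $B'$ whose final marks lie in $W_j$. On $B_j$, the $k$th column of $Q^{-1}$ also varies by at most $\eta$.

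Let $w_j$ be the centre of $W_j$. Linear interpolation to $\frac12(x-w_j)^TQ(\lambda)(x-w_j)$ moves the marks over $B_j$ along segments to $w_j$. By $(T_k)$, the family over $B_j$ is trivial in $W_j$. Lemma 3.7 now gives $(T_{k-1})$. The statement $(T_0)$ settles the quadratic case.

*Step 2. General families.* Fix a small $\gamma>0$ and take a grid of mesh $\eta$. Averaging over translations gives a position of the grid for which the weights with marks within $\gamma\eta$ of a wall have measure at most $2n\gamma\mu(B)$. Discard these weights. Partition the others into sets $B_j$ according to the cube $W_j$ containing the mark.

Let $w_j$ be the centre of $W_j$ and put $Q_j(\lambda)=\nabla^2V_\lambda(w_j)$. For small $\eta$, the following hold uniformly for $\lambda\in B_j$:

- $\overline W_j\subset W$, and $q(\lambda)$ is the only critical point of $V_\lambda$ in $\overline W_j$;
- $Q_j(\lambda)$ has even index and a bounded inverse.

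Interpolate linearly from $V_\lambda$ to $\frac12(x-w_j)^TQ_j(\lambda)(x-w_j)$. On $\overline W_j$ the gradient is
$$Q_j(\lambda)\big(x-(1-\tau)q(\lambda)-\tau w_j\big)+O(\eta^2).$$
On $\partial W_j$ the vector in parentheses has norm at least $\gamma\eta$, so the gradient does not vanish there when $\eta$ is small. Over any compact subset of $B_j$, the critical points in $W_j$ thus form a link.

By Step 1 and Lemma 3.7, the family is trivial in $W$ over $\bigcup_jB_j$. Since $\gamma$ is arbitrary, the theorem follows. $\square$

**Theorem 4.3.** *Suppose that (A1)–(A5) hold. Let $\mu$ be a finite Borel measure on a Borel set $B\subset\Lambda^{++}$. Let $\bar\theta:B\to\Omega(0)$ be a Borel map such that each $\bar\theta(\lambda)$ is a nondegenerate C-stationary point for $\lambda$. The following statements are equivalent.*

*(a) The index $\operatorname{ind}(\bar\theta(\lambda),\lambda)$ is even for $\mu$-almost every $\lambda$.*

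*(b) For all $\varepsilon,R>0$, there are an idle extension and a Borel set $\Lambda\subset B$, with $\mu(B\setminus\Lambda)<\varepsilon$, having the following property. For every $\lambda\in\Lambda$ and almost every $(x^0,\alpha^0)\in X_1^0\times(0,R]^s$, the path of the extension is regular and converges to $\bar\theta(\lambda)$.*

*(c) For $\mu$-almost every $\lambda$, some regular path with weight $\lambda$ of some idle extension has $\bar\theta(\lambda)$ as a limit point.*

*Proof.* Clearly (b) implies (c). Lemma 3.4 and Theorem 4.1 show that (c) implies (a). We assume (a) and prove (b).

*Step 1. The end of the path.* Choose a compact set $\Lambda_1\subset B$ with $\mu(B\setminus\Lambda_1)<\varepsilon/2$, on which $\bar\theta$ is continuous and the index is even. Write
$$\Delta(\lambda,x,t)=|\theta_t(x)-\bar\theta(\lambda)|.$$

By Lemma 3.2, each $\bar\theta(\lambda)$ is a limit of $O(t)$-K-K-T points of $f_\lambda^t$. So near any weight of $\Lambda_1$, part (i) of that lemma identifies $\bar\theta$ with the local map $\theta^*$. A finite covering of $\Lambda_1$ now gives $\rho,C,\delta>0$ with the following property.

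$(*)$ If $\lambda\in\Lambda_1$ and $t,\delta'\le\delta$, then every $\delta'$-K-K-T point of $f_\lambda^t$ on $X_t$ with $\Delta\le\rho$ satisfies $\Delta\le C(\delta'+\sqrt t)<\rho$.

Let $M\ge1$ bound the diameter of $\bigcup_t\Omega(t)$ and all $\omega_i$ arising from $\alpha^0\in(0,R]^s$. Choose $t_1\le\min\{1/2,\delta/(8M)\}$ small enough for Lemma 3.2(ii), with $\chi=0$ and $\omega=e$, to apply on this covering. Then
$$f_\lambda^{t_1}-t_1\sum_i\log(-g_i^{t_1})$$
has exactly one critical point $q(\lambda)$ with $\Delta\le\rho$. This point is nondegenerate, has even index, satisfies $\Delta<\rho$, and depends continuously on $\lambda\in\Lambda_1$.

Let $\widetilde\log$ be the $C^1$ function that equals $\log$ on $[r_0,\infty)$ and is affine on $(-\infty,r_0]$. Put
$$\pi^t=-\sum_i\widetilde\log(-g_i^t),\qquad V_\lambda=f_\lambda^{t_1}+t_1\pi^{t_1}.$$
A K-K-T point of $V_\lambda$ on $X_{t_1}$ is a $t_1$-K-K-T point of $f_\lambda^{t_1}$, with multipliers at least $t_1/\max\{r_0,-g_i^{t_1}\}$. By Lemma 2.2, such multipliers are bounded independently of $r_0$ and $\lambda$. For small $r_0$, all these points and all $q(\lambda)$ therefore satisfy $-g_i^{t_1}>r_0$.

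Thus $(V,q)$ is a marked family, and $q(\lambda)$ is the only K-K-T point of $V_\lambda$ on $X_{t_1}$ with $\Delta\le\rho$.

*Step 2. A link to a distance function.* There is a continuous curve $w(t)\in X_t^0$, $t_1\le t\le1$, that is constant near both ends. Indeed, cover $[t_1,1]$ by finitely many intervals on each of which a constant point works. At a time in each overlap, join consecutive points by a path in the connected set $X_t^0$, and traverse it in a sufficiently short time.

For $t_2<1$ close to $1$, the only K-K-T point of $d_{w(1)}$ on $X_{t_2}$ is $w(1)$. This follows from Lemma 2.2 and (A5), because $w(1)$ is a nondegenerate critical point lying in $X_1^0$.

By Theorem 4.2, $(V,q)$ is linked in $X_{t_1}^0$ to the well at $w(t_1)$, over a compact set $\Lambda\subset\Lambda_1$ with $\mu(B\setminus\Lambda)<\varepsilon$. Run this link in a short time interval starting at $t_1$. Then move the well along $w(t)$. Finally, just before $t_2$, interpolate linearly from the well at $w(1)$ to $d_{w(1)}$. We obtain a link $(V^t,Z)$, $t_1\le t\le t_2$, from $(V,q)$ to $(d_{w(1)},w(1))$, with $x\in X_t^0$ at every point of $Z$.

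Choose a relatively open neighbourhood $\mathcal N$ of $Z$ in $\Lambda\times\mathbb R^n\times[t_1,t_2]$, with compact closure, so small that on $\overline{\mathcal N}$:

- $x\in X_t^0$;
- $\nabla V_\lambda^t$ vanishes only on $Z$;
- $\Delta<\rho$ whenever $t=t_1$.

Among the triples $(\lambda,x,t)$ with $\lambda\in\Lambda$ and $x\in X_t$, let
$$Y=\big(\overline{\mathcal N}\cup\{t=t_2\}\cup\{t=t_1,\ \Delta\le\rho\}\big)\setminus\mathcal N.$$
This set is compact, and at none of its points is $x$ a K-K-T point of $V_\lambda^t$ on $X_t$. By Lemma 2.2, the same holds for $\delta_1$-K-K-T points, for some $\delta_1>0$.

*Step 3. The extension.* Choose $K\ge1$ with $K\delta_1\ge\delta+2M/(1-t_2)$. Define a path of families by

$$\Phi_\lambda^t=\begin{cases}
f_\lambda^t,&0<t\le t_1/2,\\
k(t)\big(f_\lambda^t+(2t-t_1)\pi^t\big),&t_1/2\le t\le t_1,\\
KV_\lambda^t,&t_1\le t\le t_2,\\
Kd_{w(1)},&t_2\le t\le1,
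\end{cases}\tag{10}$$

where $k(t)$ increases linearly from $1$ to $K$.

The difference $\Phi_\lambda^t-f_\lambda^t$ is linear in $\lambda$, and each of its $p$ components satisfies the hypotheses of Lemma 3.5. We can therefore choose finitely many $\ell_j$ and $c_j$ such that

$$\sup\big|\nabla_x(f_\lambda^t+\lambda^T\Psi-\Phi_\lambda^t)\big|<\delta/2,\tag{11}$$

where the supremum is over all weights and all $(x,t)\in\mathcal X\times(0,1]$.

Add $n$ further idle variables with $\ell=x_k+\text{const}$ and coefficient vectors $\gamma_ke$, $1\le k\le n$. Inequality (11) persists for $\gamma$ in a small ball about $0$. Finally, take $\kappa$ so small that (A5) holds and that the $x$-gradient of $\frac12\kappa^2|\Xi(x,t)-\Xi(x^0,1)|^2$ has norm at most $M$ for all $x,x^0\in\mathcal X$ and $t\in[0,1]$.

*Step 4. The path is trapped.* Fix $\lambda\in\Lambda$, $x^0\in X_1^0$ and $\alpha^0\in(0,R]^s$. Let $\Sigma^+$ be the solution set of the extension. At a point of $\Sigma^+$ with $t<1$, divide $\nabla_xP^+=0$ by $1-t$. By (9) and (11),

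$$\nabla\Phi_\lambda^t+\nabla g^t\alpha=D\theta_t^T\eta,\qquad|\eta|\le\frac\delta2+\frac{2Mt}{1-t},\qquad0\le-\alpha_ig_i^t\le Mt.\tag{12}$$

For $t_1\le t\le t_2$, division by $K$ shows that $x$ is a $\delta_1$-K-K-T point of $V_\lambda^t$. Hence $(\lambda,x,t)\notin Y$.

For $t\le t_1$, we claim that $x$ is a $\delta$-K-K-T point of $f_\lambda^t$. If $t\ge t_1/2$, first divide (12) by $k(t)\ge1$ and absorb the gradient of $\pi^t$ into the multipliers. In either case the error is at most $\delta/2+4Mt_1\le\delta$, and the complementarity products are at most $(M+1)t_1\le\delta$. This proves the claim, and $(*)$ gives $\Delta\ne\rho$.

Let $\mathcal N_\lambda$ be the slice of $\mathcal N$ at $\lambda$, and put
$$\mathcal T=\{t>t_2\}\cup\mathcal N_\lambda\cup\{t<t_1,\ \Delta<\rho\}.$$
This set is relatively open in $\{(x,t):0<t\le1,\ x\in X_t\}$. Each of its boundary points either lies in the slice of $Y$ or satisfies $t<t_1$ and $\Delta=\rho$. So $\Sigma^+$ does not meet its boundary.

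The component of $(x^0,1)$ therefore stays in $\mathcal T$, and it satisfies $\Delta<\rho$ for $t<t_1$. Since $\nabla_x\Psi=O(t)$, its points are $O(t)$-K-K-T points of $f_\lambda^t$ as $t\to0$. Property $(*)$ gives $\Delta=O(\sqrt t)$. By Lemma 2.3, the path converges to $\bar\theta(\lambda)$ whenever it is regular.

*Step 5. Regularity.* For $0<t<1$, the derivative of $\nabla_xP^+$ with respect to $\gamma$ is diagonal, with entries $(1-t)\partial_\ell\sigma\ne0$. At $t=1$ the only solution is the nondegenerate point $x^0$. By the parametric Sard theorem [3], each initial point is regular for almost every $\gamma$.

The set of irregular tuples $(\gamma,\lambda,x^0,\alpha^0)$ is $\sigma$-compact, hence measurable. By Fubini's theorem, there is a $\gamma$ in our small ball such that, for $\mu$-almost every $\lambda\in\Lambda$, almost every $(x^0,\alpha^0)$ is regular. Removing a Borel null set from $\Lambda$ proves (b). $\square$

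**Remark 2.** If $B$ is finite, take $\mu$ to be counting measure and $\varepsilon<1$. Then $\Lambda=B$. So one extension realizes any choice of even-index points on a finite grid of weights, with no exceptional weight.

We now interpret the index on the Pareto front. Let $\bar\theta$ be a nondegenerate C-stationary point for $\bar\lambda$ with $J=\emptyset$, and put
$$\xi_i=f_i-f_p-(f_i-f_p)(\bar\theta),\qquad 1\le i<p.$$
We call $\bar\theta$ a *regular point of the front* if the chart can be chosen with $\zeta=(\xi,\zeta')$ and $\phi_{\zeta'\zeta'}(0)$ positive definite.

In this case the local minimum $v(\xi)$ of $\phi$ over $r\ge0$ and $\zeta'$, at $t=0$, is attained at $r=0$. It is smooth, and $\nabla v(0)=0$. In the affine coordinates $(\xi,\bar\lambda^Tf)$ of the objective space, the graph of $v$ is the local Pareto front. Indeed, points above the graph are dominated by points on it. Nearby points on the graph are incomparable, because $\nabla v(0)=0$ and $\bar\lambda>0$.

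**Corollary 4.4.** *Under (A1)–(A5), a regular point of the front is the limit of a regular path of some idle extension if and only if $\nabla^2v(0)$ has an even number of negative eigenvalues.*

*Proof.* The matrix $\nabla^2v(0)$ is the Schur complement of $\phi_{\zeta'\zeta'}$ in $\phi_{\zeta\zeta}$. It therefore has $\operatorname{ind}(\bar\theta,\bar\lambda)$ negative eigenvalues. Moreover,
$$\lambda^Tf=\bar\lambda^Tf+\sum_{i<p}(\lambda_i-\bar\lambda_i)\xi_i+\text{const},$$
so $\bar\theta$ is C-stationary for no weight other than $\bar\lambda$. Now apply Theorem 4.1, and Theorem 4.3 with $B=\{\bar\lambda\}$. $\square$

With two objectives, regular points on concave arcs of the front are thus never reached by a regular path. With three objectives, regular points on convex and concave pieces can be reached after an idle extension, while those on saddle-shaped pieces cannot.

## 5. Examples

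In both examples, $m=l=n$, $F(x,y)=y-x$, $G(x,y)=-y$, and $g\le0$ restricts $x$ to a box. The follower replies $y=\max\{x,0\}$, and (A1)–(A4) are immediate.

At $t=1$, the component $y_i$ is an increasing function of $x_i$, and $u_i$ is a decreasing function of $x_i$. Hence $\partial_id_{x^0}(x)$ has the sign of $x_i-x_i^0$, which gives (A5).

**Example 5.1.** Let $n=p=2$, $x\in[-1,1]^2$, and
$$f_1=x_1-2\sum_{j=1}^2(2y_j-x_j),\qquad f_2=-x_1-2\sum_{j=1}^2(2y_j-x_j).$$
On the feasible set, $f_{1,2}=\pm x_1-2|x_1|-2|x_2|$. Every other feasible point is therefore strictly better than the origin in both objectives.

At the origin we have $a=u$, $b=y$ and
$$\phi=(\lambda_1-\lambda_2)(b_1-a_1)-2\sum_j(a_j+b_j).$$
All four partial derivatives are negative. So the origin is a nondegenerate C-stationary point of index $2$ for every weight.

By Theorem 4.3, for all $\varepsilon,R>0$ there is an equivalent problem, with affine data and satisfying (A1)–(A5), whose path converges to this worst point. This happens for all weights outside a set of length less than $\varepsilon$, from almost every initial point with $\alpha^0\le Re$.

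This limit does not solve (4) at $t=0$, which is the K-K-T system in [17, Theorem 4.4]. Indeed, $\nabla(u_jG_j)$ vanishes at the origin for $j=1,2$, so that system would force $\phi_a=\phi_b=0$. The multipliers $\beta$ are thus unbounded along the path, and this is why we work with C-stationarity.

**Example 5.2.** Let $p=n+1$, $x\in[1,2]^n$, and
$$f=\big(y_1,\dots,y_n,-\tfrac12|y|^2\big).$$
Here $y=x$, and every feasible point is efficient. An interior point $x$ is C-stationary exactly for the weight proportional to $(x,1)$. It is nondegenerate and has index $n$.

If the number of objectives is even, then no regular path of any idle extension has an interior limit point. If the number of objectives is odd, apply Theorem 4.3 with $\mu$ equal to the image of Lebesgue measure under the map from $x$ to its weight. As the weight varies, a single idle extension then reaches all efficient points outside a set of arbitrarily small volume.

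## 6. Conclusion

In this paper, we determined the nondegenerate endpoints of the combined homotopy for (1), under (A1)–(A5) and up to idle follower variables. They are exactly the C-stationary points of even C-index. Apart from parity and an arbitrarily small set of weights, their dependence on the weight can be prescribed freely. Thus neither the normal cone condition nor a random initial point makes it likely, for every description of a problem, that the output is efficient.

Our construction depends on the prescribed targets and on the bound for the initial multipliers, and it gives no estimate for the number of idle variables. Finding such an estimate, and treating degenerate stationary points, remain open.
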